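# A short proof of the maximal deviation theorem for kernel regression with NMAR responses

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the Gumbel limit stated by Mojirsheibani (2022) for the maximal deviation of an inverse-weighted kernel regression estimator. The setting has a scalar covariate, a bounded response, the Kim–Yu model of nonignorable missingness, and standard smoothness, kernel and rate conditions. The proof uses one application of Bernstein's inequality and one Skorokhod embedding to reach the classical limit law for a stationary Gaussian process. It quotes no theorem about kernel estimators. One of the published assumptions, (D′), turns out to be incompatible with the others, so the printed statement holds vacuously. We prove its conclusion with (D′) replaced by Lipschitz continuity of the response rate, and we show that (D′) cannot be deleted without a replacement. Under this Lipschitz condition the proof also covers the estimator without artificial noise and a wider range of bandwidths.

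**Keywords** Kernel regression · Maximal deviation · Nonignorable missingness · Skorokhod embedding

## 1 Introduction

This paper concerns the limit law that underlies uniform confidence bands for a regression function $m(x)=E[Y|X=x]$ when the response is *not missing at random* (NMAR). Let $\Delta=1$ if $Y$ is observed and $\Delta=0$ otherwise. In the model of Kim and Yu (2011),

$$
\pi_\gamma(x,y):=E[\Delta\,|\,X=x,Y=y]=\frac{1}{1+r(x)e^{\gamma y}}, \tag{1}
$$

where the function $r=e^{g}>0$ and the number $\gamma$ are unknown. Mojirsheibani (2022), cited below as M22, weights each observed response by an estimate of $1/\pi_\gamma$. Theorem 2 of that paper gives a Gumbel limit for the studentized maximal deviation of the resulting kernel estimator. For complete data, such limits go back to Johnston (1982), Liero (1982), Konakov and Piterbarg (1984) and Härdle (1989). Responses missing at random were treated by Al-Sharadqah and Mojirsheibani (2020), and covariates missing at random by Cai et al. (2020).

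The only earlier proof that we know of is the one in M22. It has three lemmas that compare several estimators of the weights, the mean and the variance. It also quotes the uniform rates of Mack and Silverman (1982) and the limit theorem of Liero (1982). The usual route to theorems of Liero's type passes through the Rosenblatt transformation, a strong approximation of the bivariate empirical process and a chain of intermediate Gaussian processes; see the appendix of Cai et al. (2020). That route needs a regular joint density, whereas an inverse-weighted response has an atom at zero. For this reason M22 adds artificial noise and imposes a regularity assumption, (D′), on the perturbed response.

We avoid this route. The standardized residuals are embedded in a single Brownian motion, in the order of their covariates. This uses only their boundedness and their first two conditional moments, so the atom does no harm. One elementary bound then controls the Brownian clock, the estimated weights and the studentization. At the end we apply the classical limit law for stationary Gaussian processes, which the usual route also needs.

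The ingredients have precedents. Skorokhod embedding of responses ordered by their covariates is due to Bhattacharya (1974), and Cattaneo et al. (2020) use a related conditional coupling for series estimators. The integration by parts and the covariance calculation in Lemma 3 follow Bickel and Rosenblatt (1973). Lemma 1 is an oscillation bound of a familiar kind; compare Stute (1982). Comparing estimated weights with true weights is the strategy of M22. What we add is the short argument that combines these ideas, together with a correction of the hypotheses.

Section 2 states the results and relates them to those of M22. Section 3 gives two examples concerning the condition that replaces (D′). The proofs are in the Appendix.

## 2 Main results and methodology

### 2.1 Framework and preliminaries

Let $(X_i,Y_i,\Delta_i,\varepsilon_i)$, $i=1,\dots,n$, be independent copies of $(X,Y,\Delta,\varepsilon)$. Here (1) holds, the real covariate $X$ has a density $f$, and $\varepsilon$ is the artificial noise. Put

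$$
\nu_0^2(x)=\mathrm{Var}(Y|X=x),\qquad \psi(x)=E[Y^2e^{\gamma Y}|X=x],\qquad p(x)=E[\Delta|X=x].
$$

For a kernel $K$ supported on $[-A,A]$, put

$$
c_K=\int K^2,\qquad C_1=\frac{K^2(A)+K^2(-A)}{2c_K},\qquad C_2=\frac1{2c_K}\int_{-A}^A (K')^2 .
$$

**Assumption (H1)** $Y$ is bounded. The variable $\varepsilon$ is bounded, has mean zero and is independent of $(X,Y,\Delta)$. The choice $\varepsilon=0$ is allowed.

**Assumption (H2)** On a neighbourhood of $[0,1]$, the functions $f$ and $\nu_0^2$ are positive and Lipschitz, $\psi$ is Lipschitz, and $m$ and $r$ have Lipschitz derivatives.

**Assumption (H3)** $K$ is absolutely continuous on $[-A,A]$ and zero elsewhere, $\int K=1$, and $\int uK(u)\,du=0$. If $C_1=0$, then $C_2<\infty$.

**Assumption (L)** The response rate $p$ is Lipschitz on a neighbourhood of $[0,1]$.

Besides basic properties of Brownian motion, we use three classical results.

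*Bernstein's inequality* (Boucheron et al. 2013, Sect. 2.8). If $\zeta_1,\dots,\zeta_n$ are iid and $E|\zeta_1|^k\le \frac12k!\,\sigma^2M^{k-2}$ for all integers $k\ge2$, then their average $\bar\zeta$ satisfies
$$P\{|\bar\zeta-E\zeta_1|>t\}\le2\exp\{-nt^2/(2\sigma^2+2Mt)\}.$$

*Skorokhod's embedding* (Kallenberg 2002, Chap. 14). For each mean-zero law $\mu$ on $[-M,M]$ there is a random pair of barriers $-M\le u\le0\le v\le M$, whose law depends measurably on $\mu$, with the following property. If $\tau$ is the first time that an independent Brownian motion $B$ hits $\{u,v\}$, then $B(\tau)$ has law $\mu$ and $E\tau=\int y^2\,d\mu(y)$.

The third result is due to Pickands (1969) and, for the absolute value, to Bickel and Rosenblatt (1973, Appendix). After a rescaling of time it is also a case of Theorem A(iv) in Tan et al. (2012).

**Theorem 1** *Let $G$ be a centred stationary Gaussian process with continuous paths. Suppose that its covariance $R$ has bounded support and that $R(t)=1-C|t|^\alpha+o(|t|^\alpha)$ as $t\to0$, where $C>0$ and $\alpha\in\{1,2\}$. Put $a_T=\sqrt{2\log T}$ and*

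$$
d_T=a_T+\frac1{a_T}\times\begin{cases}\log(C/\sqrt\pi)+\frac12\log\log T,&\alpha=1,\\[2pt] \frac12\log\big(C/(2\pi^2)\big),&\alpha=2.\end{cases}
$$

*Then $P\{a_T(\sup_{[0,T]}|G|-d_T)\le z\}\to\exp(-2e^{-z})$ for every $z$, as $T\to\infty$.*

### 2.2 The estimator and its maximal deviation

Take bandwidths $h=n^{-\delta}$ and $\lambda=(\log n)^{1/2}n^{-\beta}$, and let $\hat\gamma$ be an estimator of $\gamma$. For numbers $V_1,\dots,V_n$ and a bandwidth $b$, write

$$
S_b[V](x)=\frac1{nb}\sum_{i=1}^nV_i\,K\Big(\frac{x-X_i}{b}\Big).
$$

In this notation, the estimators in equations (9), (11) and (13) of M22 are given by

$$
\hat r=\frac{S_\lambda[1-\Delta-\varepsilon]}{S_\lambda[(\Delta+\varepsilon)e^{\hat\gamma Y}]},\qquad
\hat Y_i=\Delta_iY_i\big(1+\hat r(X_i)e^{\hat\gamma Y_i}\big)+\varepsilon_i,
$$

$$
f_n=S_h[1],\qquad \hat m_n=\frac{S_h[\hat Y]}{f_n},\qquad \hat\nu^2=\frac{S_h[\hat Y^2]}{f_n}-\hat m_n^2 .
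$$

The maximal deviation is

$$
T_n=\sqrt{\frac{nh}{c_K}}\ \sup_{x\in[0,1]}\sqrt{\frac{f_n(x)}{\hat\nu^2(x)}}\,\big|\hat m_n(x)-m(x)\big| .
$$

The proof shows that $T_n$ is well defined with probability tending to one. Let $\varphi(n)$ be the value of $d_T$ at $T=n^\delta$, with $(\alpha,C)=(1,C_1)$ if $C_1>0$ and $(\alpha,C)=(2,C_2)$ if $C_1=0$. This is the centring constant (15) of M22.

**Theorem 2** *Assume (H1)–(H3) and (L). Let $1/5<\beta<\delta<1/2$, and let $\hat\gamma$ be any estimator with $\sqrt{nh\log n}\,|\hat\gamma-\gamma|\to_p0$. Then, for every $z$,*

$$
P\Big\{\sqrt{2\delta\log n}\,\big(T_n-\varphi(n)\big)\le z\Big\}\longrightarrow\exp(-2e^{-z}). \tag{2}
$$

Theorem 2 of M22 asserts (2) for $1/5<\beta<\delta<1/3$, under the same condition on $\hat\gamma$. To list its assumptions, put

$$
Y^*=\Delta Y/\pi_\gamma(X,Y)+\varepsilon,\qquad Z=Y^*-m(X).
$$

- **(A)** $(X,Y)$ has a density and $Y$ is bounded.
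- **(B)** $f$ has bounded support and is positive near $[0,1]$.
- **(C)** $f$, $m$ and $\nu_0^2$ have two bounded derivatives, and $\nu_0^2>0$ on $[0,1]$.
- **(D′)** The square root of the density of $(X,Z)$ has bounded partial derivatives, and so does $(x,u)\mapsto Q^{-1}(u|F^{-1}(x))$. Here $F$ is the distribution function of $X$, and $Q(\cdot|x)$ is that of $Z$ given $X=x$.
- **(E′)** $K$ is a symmetric density on $[-A,A]$, continuously differentiable in the interior.
- **(F)** $\pi_\gamma$ and $\psi$ have two bounded derivatives in $x$, and $\pi_\gamma$ is bounded away from zero on the range of $(X,Y)$.
- **(G)** $\varepsilon$ is as in (H1) and has a density.

In (E′) we understand, as the definitions of $C_1$ and $C_2$ presuppose, that $K(\pm A)$ are the one-sided limits and that $C_2$ is finite. The assumptions other than (D′) then imply (H1)–(H3). The smoothness of $r$ follows from (F), since $r(x)=e^{-\gamma y}(1/\pi_\gamma(x,y)-1)$. Assumption (D′), however, has to be corrected.

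**Proposition 1** *In model (1), assumptions (A) and (G) exclude (D′). This remains so if the derivatives in (D′) are required only in the interior of the support.*

**Corollary 1** *Theorem 2 of M22 holds with (L) in place of (D′). As printed, it holds vacuously.*

The first assertion follows from Theorem 2 and the second from Proposition 1.

**Remark 1** The substance of this paper is the first assertion, whose proof makes no use of Proposition 1. Smoothness of $p$ is already used tacitly in M22: display (54) there asserts the uniform rate $O_p(\sqrt{\log n/(n\lambda)})$ for the kernel estimator of $1-p$. In the missing-at-random case, Al-Sharadqah and Mojirsheibani (2020) explicitly assume that $p$ has two bounded derivatives. Example 2 below shows that (2) can fail if (D′) is simply deleted.

#### 2.2.1 The noise-free estimator

When $\varepsilon\ne0$, the denominator of $\hat r$ involves $e^{\hat\gamma Y_i}$ for missing responses as well. The case of practical interest is therefore $\varepsilon=0$, and Theorem 2 includes it. Put
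$$\rho(n)=\big\{2\delta\log n+\log\big(C_2/(2\pi^2)\big)\big\}^{1/2}.$$

**Corollary 2** *Under the conditions of Theorem 2, with $\varepsilon=0$ and $C_1=0$,*
$$P\{\rho(n)(T_n-\rho(n))\le z\}\longrightarrow\exp(-2e^{-z}).$$

This follows from (2), because $\rho(n)=\varphi(n)+O((\log n)^{-3/2})$ and $\rho(n)\sim\sqrt{2\delta\log n}$.

Corollary 2 is the conclusion of Theorem 3 of M22, obtained without a kernel that takes negative values. That theorem also needs a corrected hypothesis. Its assumption (C′) asks that $(X,Z)$ have a density when $\varepsilon=0$, but this pair lies on the curve $z=-m(x)$ whenever $\Delta=0$.

## 3 Examples

**Example 1 (models satisfying (L))** Assume (H1) and (H2). Suppose that, given $X=x$, the response is distributed as $y(x,\omega)$, where $\omega$ has a fixed law and $y$ is Lipschitz in $x$ near $[0,1]$, uniformly in $\omega$. Then $p(x)=E\,\pi_\gamma(x,y(x,\omega))$ is Lipschitz there.

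This covers every model $Y=m(X)+\nu_0(X)\omega$ with a bounded error $\omega$ independent of $X$. Taking $y(x,\cdot)$ to be the conditional quantile function, it also covers the complete-data assumption (D) of M22, which is (D′) with $Y-m(X)$ in place of $Z$.

**Example 2 (a replacement for (D′) is needed)** Let $1/5<\beta<\delta<1/3$, $\hat\gamma=\gamma=1$ and $r(x)=2+\sin x$. Take the Epanechnikov kernel, any noise satisfying (G), and any smooth $f$ satisfying (B).

The function $y\mapsto\pi_1(\frac12,y)$ has complex poles, so on $[0,1]$ it is not a linear combination of $1$, $y$, $y^2$ and $y^2e^y$. Let $k$ be its component orthogonal to these four functions in $L^2[0,1]$, scaled so that $\sup|k|=\frac12$. Given $X=x$, let $Y$ have density $1+k(y)\mathbf 1\{x>\frac12\}$ on $[0,1]$.

Then $m$, $\nu_0^2$ and $\psi$ are constant, and all the assumptions listed above except (D′) hold. However, $p$ jumps at $\frac12$, so $\mu=f(1-p)/r$ has distinct positive one-sided limits $\mu_\pm$ there.

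We use Lemma 1 and identity (4) of the Appendix, neither of which needs (L). Both $h$ and $\sqrt{\log n/(nh)}$ are $o(\lambda)$. Hence, uniformly in $|x-\frac12|\le Ah$,

$$
\hat r(x)-r(x)=\frac{\int\{r(x+\lambda u)-r(x)\}\mu(x+\lambda u)K(u)\,du+o_p(\lambda)}{\int\mu(x+\lambda u)K(u)\,du+o_p(1)}=(c_0+o_p(1))\lambda,
$$

where

$$
c_0=2r'(\tfrac12)\,\frac{\mu_+-\mu_-}{\mu_++\mu_-}\int_0^AuK(u)\,du\ne0 .
$$

At $x=\frac12$ it follows that
$$f_n(\hat m_n-m)=S_h[Z]+(c_0+o_p(1))\,\lambda\, S_h[\Delta Ye^Y].$$
By Lemma 1, $S_h[Z]=o_p(\lambda)$, while $S_h[\Delta Ye^Y]$, $f_n$ and $\hat\nu^2$ tend in probability to positive constants. Thus $T_n\ge c\lambda\sqrt{nh}$ with probability tending to one, for some $c>0$. This bound grows at least like a positive power of $n$, so the probability in (2) tends to zero.

## Appendix: Proofs

Choose compact intervals $J_0$ and $J$ with $[0,1]\subset\operatorname{int}J_0$ and $J_0\subset\operatorname{int}J$, lying in the neighbourhoods given by the assumptions. For large $n$, only observations with $X_i\in J$ enter $T_n$. We may therefore set every summand to zero outside $\{X\in J\}$, and "bounded" will mean bounded on that event.

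Put $\eta=(nh\log n)^{-1/2}$. For $b\in\{h,\lambda\}$, the inequalities $1/5<\beta<\delta<1/2$ give

$$
b^2+n^{-1/2}+\sqrt{\frac{\log n}{n\lambda}}=o(\eta),\qquad b+\sqrt{\frac{\log n}{nb}}+\eta=O(n^{-1/5}). \tag{3}
$$

We state three lemmas, deduce Theorem 2 from them, and then prove them. They use only (H2), (H3) and the bandwidth conditions. In each, the pairs $(X_i,V_i)$ or $(X_i,\xi_i)$ are iid. We write $\mathrm{TV}$ for total variation on $\mathbb R$.

**Lemma 1** *Suppose that $E[e^{c|V|}|X]$ is bounded for some $c>0$, and let $\ell=\ell_n\ge n^{-1/2}$. Uniformly over all functions $w$ of bounded variation that vanish outside some subinterval of $J$ of length at most $\ell$,*

$$
\Big|\frac1n\sum_{i=1}^nV_iw(X_i)-E[Vw(X)]\Big|\le \mathrm{TV}(w)\cdot O_p\Big(\sqrt{\ell\log n/n}\Big).
$$

**Lemma 2** *Let $V$ be bounded, let $\mu_V(x)=f(x)E[V|X=x]$ be Lipschitz on $J$, and let $b\in\{h,\lambda\}$. The following hold uniformly on $J_0$.*

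*(a) $S_b[V]=\mu_V+O(b)+O_p\big(\sqrt{\log n/(nb)}\big)$. The term $O(b)$ is absent if $\mu_V=0$.*

*(b) $S_b[q(X)V]=q\,S_b[V]+o_p(\eta)$ if $q$ has a Lipschitz derivative on $J$, or if $q$ is Lipschitz on $J$ and $\mu_V=0$.*

*(c) For arbitrary random $D_1,\dots,D_n$, one has $|S_b[D](x)|\le O_p(1)\max\{|D_i|:|X_i-x|\le Ab\}$.*

**Lemma 3** *Let $\xi$ be bounded and zero outside $\{X\in J\}$, with $E[\xi|X=x]=0$ and $E[\xi^2|X=x]=1/f(x)$ on $J$. Then (2) holds with $T_n$ replaced by*
$$T_n^0=\sqrt{nh/c_K}\,\sup_{[0,1]}|S_h[\xi]|.$$

**Proof of Theorem 2**

*Step 1: the weights.* Put $V=(\Delta+\varepsilon)e^{\gamma Y}$ and $U=1-(\Delta+\varepsilon)/\pi_\gamma(X,Y)$. By (1) and (H1),

$$
1-\Delta-\varepsilon=r(X)V+U,\qquad E[U|X]=0. \tag{4}
$$

Thus $\mu_V=f(1-p)/r$, which is Lipschitz by (L). It is bounded away from zero on $J$, because $E[V|X]=E[\pi_\gamma(X,Y)e^{\gamma Y}|X]$ and $Y$ is bounded.

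The variables $\hat V_i=(\Delta_i+\varepsilon_i)e^{\hat\gamma Y_i}$ satisfy $\max_i|\hat V_i-V_i|=o_p(\eta)$. Apply Lemma 2(a) to $U$ and $V$, (b) to $r(X)V$, and (c) to $\hat V-V$. With (3) and (4), this gives, uniformly on $J_0$,

$$
S_\lambda[1-\Delta-\varepsilon]=r\,S_\lambda[\hat V]+o_p(\eta),\qquad S_\lambda[\hat V]=\mu_V+o_p(1).
$$

Hence $\hat r=r+o_p(\eta)$ on $J_0$, and so $\max\{|\hat Y_i-Y_i^*|:X_i\in J_0\}=o_p(\eta)$. Since $Y^*$ is bounded, (c) yields

$$
S_h[\hat Y^k]=S_h[(Y^*)^k]+o_p(\eta)\quad\text{uniformly on }[0,1],\quad k=1,2. \tag{5}
$$

*Step 2: the statistic.* By (1) and (H1),
$$E[Y^*|X=x]=m(x),\qquad \mathrm{Var}(Y^*|X=x)=\nu^2(x):=\nu_0^2(x)+r(x)\psi(x)+E\varepsilon^2 .$$
So $s=(f\nu^2)^{1/2}$ is positive and Lipschitz on $J$, and $\xi=(Y^*-m(X))/s(X)$ satisfies the conditions of Lemma 3.

Use (5), and then Lemma 2(b) with $(q,V)=(m,1)$ and with $(q,V)=(s,\xi)$. Uniformly on $[0,1]$,

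$$
f_n(\hat m_n-m)=S_h[\hat Y]-m\,S_h[1]=S_h[Y^*-m(X)]+o_p(\eta)=s\,S_h[\xi]+o_p(\eta).
$$

By (3), (5) and Lemma 2(a), applied to $1$, $Y^*$ and $(Y^*)^2$, we have $f_n=f+O_p(n^{-1/5})$ and

$$
f_n\hat\nu^2=S_h[\hat Y^2]-S_h[\hat Y]^2/f_n=s^2+O_p(n^{-1/5}).
$$

Dividing the first display by the square root of the second gives

$$
T_n=\big(1+O_p(n^{-1/5})\big)T_n^0+o_p\big((\log n)^{-1/2}\big).
$$

Lemma 3 implies $T_n^0=O_p(\sqrt{\log n})$. Therefore $\sqrt{\log n}\,(T_n-T_n^0)\to_p0$, and (2) follows from Lemma 3. □

**Proof of Lemma 1** Let $w$ vanish outside the interval $I$. Write $w=w_1-w_2$, where the $w_j$ are nonnegative and nondecreasing and $\sup w_1+\sup w_2=\mathrm{TV}(w)$. Since
$$\mathbf 1_Iw_j=\int_0^{\sup w_j}\mathbf 1_{I\cap\{w_j>t\}}\,dt,$$
it suffices to treat indicators of subintervals of $J$ of length at most $\ell$. By splitting $V$ into its positive and negative parts, we may also assume $V\ge0$.

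Cut $J$ into $n$ equal cells. Each interval lies between two unions of consecutive cells that differ by at most two cells, and the corresponding expectations differ by $O(1/n)$. It is therefore enough to treat the $O(n^2)$ such unions $I$ of length at most $2\ell$.

For these, $E|V\mathbf 1_I(X)|^k\le C\,k!\,c^{-k}\ell$, because $f$ is bounded on $J$. Take $t=M\sqrt{\ell\log n/n}$, which is at most $\ell$ for large $n$. Bernstein's inequality bounds the probability of a deviation larger than $t$ by $2n^{-c'M^2}$, where $c'>0$ does not depend on $I$ or $M$. A union bound with $M$ large completes the proof. □

**Proof of Lemma 2** We apply Lemma 1 with $\ell=2Ab$.

(a) The weight $w(t)=b^{-1}K((x-t)/b)$ has variation $O(1/b)$. The expectation is $\int\mu_V(x-bu)K(u)\,du=\mu_V(x)+O(b)$, and it vanishes if $\mu_V=0$.

(b) The weight $w(t)=\{q(t)-q(x)\}b^{-1}K((x-t)/b)$ has variation $O(1)$, so the random error is $o_p(n^{-1/2})$. The expectation is
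$$\int\{q(x-bu)-q(x)\}\,\mu_V(x-bu)K(u)\,du .$$
This vanishes if $\mu_V=0$. If $q'$ is Lipschitz, it equals $-bq'(x)\mu_V(x)\int uK(u)\,du+O(b^2)=O(b^2)$. Now use (3).

(c) With $V=1$, Lemma 1 shows that the windows $[x-Ab,x+Ab]$ contain $O_p(nb)$ of the $X_i$, uniformly in $x$. Since $K$ is bounded, the claim follows. □

**Proof of Lemma 3** The assertion depends only on the law of the sample. Apply Skorokhod's embedding to the conditional law of $\xi_i$ given $X_i$, independently for each $i$. We may thus assume that $\xi_i=B_i(\tau_i)$, where the Brownian motions $B_i$ are independent of each other, of the covariates and of the barriers.

The pairs $(X_i,\tau_i)$ are iid. We have $E[\tau_i|X_i]=1/f(X_i)$ if $X_i\in J$, and $\tau_i=0$ otherwise. Moreover, $\tau_i$ is at most the exit time of $B_i$ from a fixed bounded interval, which is independent of $X_i$ and has a finite exponential moment. Let $t_0$ be the left endpoint of $J$. Lemma 1 with $V=\tau$ and $\ell=|J|$ gives

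$$
\Theta_n(t):=\frac1n\sum_{X_i\le t}\tau_i=t-t_0+O_p\big(\sqrt{\log n/n}\big)\quad\text{uniformly on }J. \tag{6}
$$

Join the paths $B_i|_{[0,\tau_i]}$ end to end in increasing order of $X_i$, and continue with an independent Brownian motion. Given the covariates and the barriers, the order is fixed and each $\tau_i$ is a stopping time of $B_i$. By the strong Markov property the joined path $B$ is a Brownian motion, and hence so is $W(t)=n^{-1/2}B(nt)$. By construction,

$$
H_n(t):=n^{-1/2}\sum_{X_i\le t}\xi_i=W(\Theta_n(t)).
$$

Fix $\kappa$ with $\delta/2<\kappa<1/4$. On $[0,|J|+1]$, the path $W$ is Hölder continuous of each order below $1/2$, with a constant whose law does not depend on $n$. So (6) implies
$$\sup_{t\in J}|H_n(t)-W(t-t_0)|=O_p(n^{-\kappa}).$$
Integration by parts now gives, uniformly in $x\in[0,1]$,

$$
\begin{aligned}
\sqrt{nh}\,S_h[\xi](x)&=h^{-1/2}\int K\Big(\frac{x-t}h\Big)\,dH_n(t)\\
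&=h^{-1/2}\int K\Big(\frac{x-t}h\Big)\,dW(t-t_0)+\mathrm{TV}(K)\,O_p(n^{\delta/2-\kappa}).
\end{aligned}
$$

The remainder is $o_p((\log n)^{-1/2})$. As a process in $x$, the main term has the law of $\sqrt{c_K}\,G(x/h)$, where $G$ is centred, stationary and Gaussian with covariance
$$R(t)=c_K^{-1}\int K(u)K(u+t)\,du.$$
The same integration by parts shows that $G$ has continuous paths. The support of $R$ is bounded, and

$$
1-R(t)=\frac1{2c_K}\int\{K(u+t)-K(u)\}^2\,du .
$$

Let $t\downarrow0$. The two intervals on which exactly one of $u$ and $u+t$ lies in $[-A,A]$ contribute $C_1t+o(t)$. On $[-A,A-t]$, the function $|K(u+t)-K(u)|$ tends uniformly to zero and has integral at most $t\int|K'|$, so this range contributes $o(t)$. Hence $1-R(t)=C_1|t|+o(|t|)$.

If $C_1=0$, then $K$ is absolutely continuous on $\mathbb R$ with $K'\in L^2$. Its difference quotients then converge to $K'$ in $L^2$, so $1-R(t)=C_2t^2+o(t^2)$ with $C_2>0$. In either case, Theorem 1 with $T=1/h=n^\delta$ completes the proof. □

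**Proof of Proposition 1** Suppose that (A), (G) and (D′) hold, and condition on $X=x$ for a typical $x$ with $f(x)>0$. Write $Y^*=D+\varepsilon$, where $D=\Delta Y(1+r(x)e^{\gamma Y})$ is bounded and independent of $\varepsilon$.

By (D′), the quantile function of $Y^*$ is Lipschitz, say with constant $M$. The support of $Y^*$ is therefore a bounded interval. In its interior the square root of the density has a bounded derivative, so the density of $Y^*$ is bounded. Since $P\{D=0\}\ge1-p(x)>0$, the density of $\varepsilon$ is bounded too.

The variable $D$ is not identically zero. It has no atom other than $0$, because $Y$ has a density and $y\mapsto y(1+r(x)e^{\gamma y})$ is analytic and nonconstant. So at least one endpoint of its support is not an atom. Suppose that it is the upper endpoint $d^*$; the other case is symmetric.

Let $e^*$ be the upper endpoint of the support of $\varepsilon$, so that $d^*+e^*$ is that of $Y^*$. As $t\downarrow0$,

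$$
\frac tM\le P\{Y^*>d^*+e^*-t\}\le P\{D>d^*-t\}\,P\{\varepsilon>e^*-t\}=o(1)\cdot O(t).
$$

The first inequality holds because the quantile function is Lipschitz. This is a contradiction. □
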